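# One Individual per Site: Identifiability of Spatial Random Effects Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study contingency table data in which one individual is observed at each site of a lattice and the cell probabilities vary between sites. Suppose that the site effects form a stationary nearest neighbor Markov field with positive interactions of finite mean energy, and that the interaction along one axis is symmetric and complete. We prove that the distribution of the observations determines the joint distribution of all the site probabilities, and hence the within-site independence graph. The state space, the interactions and the link are unknown. The state space may be continuous and the response binary. Neither symmetry nor completeness can be dropped.

Two further results concern normal effects with the logit link. For conditional autoregressions of the above kind, an additional independent normal site effect is identified if every log odds has a spatial component. For a binary response, no Markov assumption is needed if the field is stationary with nonzero mean and its covariance tends to zero without having finite range.

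*Key words and phrases:* contingency table, global Markov property, graphical models, hidden Markov random field, identifiability, random effects

## 1 Introduction

A graphical model for a contingency table records which categorical responses are conditionally independent. When individuals come from many sites, each site has its own cell probabilities, and the independencies of interest are those that hold within sites. Johnson and Hoeting (2003) describe such data by adding random effects to a log-linear regression. They show that integrating out the effects retains the independencies for a class of *preservative* graphs. They leave the choice of effects distribution open, and they close by proposing a *super graphical model* in which the effects at different sites are joined by a lattice model.

Herein, we ask what can be learned in the super graphical model. With independent sites and no covariates, $N$ individuals per site reveal only the moments of the cell probabilities up to order $N$. With $N=1$ no graph can be rejected, since every positive table is a mixture of independence tables.

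We show that lattice dependence can replace replication entirely. Let the effects form a stationary nearest neighbor Markov field with positive interactions of finite mean energy. Suppose that the interaction along one axis is symmetric and complete, completeness being the analogue of a nonsingular matrix. Then one individual per site identifies everything that infinitely many would (Theorem 4.1). For example, if $Y_s$ is binary with random success probability $p_s$, and $e_1$ is the unit step along that axis, then

$$
E(p_0^2)=\lim_{n\to\infty}\sum_{j=1}^n(-1)^{j-1}\binom nj E(Y_0Y_{2je_1}). \tag{1}
$$

Formulas of this kind give every joint moment of the site probabilities. They do not involve the state space, the interactions or the link.

The closest earlier work concerns hidden Markov chains. Petrie (1969) and Allman et al. (2009) prove generic identifiability with finitely many hidden states. Alexandrovich et al. (2016) show that, for a finite ergodic chain, a nonsingular transition matrix and distinct response distributions suffice. For continuous states, Hu and Shum (2012) require injective operators linking hidden and observed variables, which excludes categorical responses. Gassiat et al. (2020) require additive noise. Our theorem permits continuous states, arbitrary responses and any lattice dimension. We also show that the theorem of Alexandrovich et al. does not extend to continuous states without a further condition such as symmetry.

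The main step is to prove that successive layers of the lattice form a reversible Markov chain (Theorem 3.1). For infinite layers this is a *global* Markov property, and it does not follow from the local one in general (Israel, 1986). Albeverio et al. (1981) obtain it under uniqueness conditions. Goldstein et al. (1990) use entropy to obtain a weaker version for equilibrium states, and relate such properties to symmetry. We combine the entropy method (Georgii, 2011, Chapter 15) and repeated reflection (Fröhlich et al., 1978) with a continuation argument based on completeness. No uniqueness or mixing assumption is needed. The use of reversibility to recover unobserved lags has a precedent in Hansen and Scheinkman (1995).

Finally, we consider normal effects. Labouriau (2014) studies identifiability of generalized linear mixed models through two moments, and Schliep (2013) studies identifiability of spatial probit models. With the probit link, binary data cannot determine the latent scale. Sections 5.2 and 6 give conditions under which, with the logit link, even the variance of an independent site effect is identified.

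## 2 Preliminaries and notation

In this section we introduce the lattice notation and the class of fields to be studied. The facts about relative entropy that we need are collected in Appendix A.

### 2.1 Notation

Sites are the points of $\mathbb Z^d$, $d\ge1$, and edges are the pairs $(s,s+e_j)$, where $e_1,\dots,e_d$ are the unit vectors. Define the *layers* and *half-spaces*

$$
L_t=\{s:s_1=t\},\qquad H_t=\{s:s_1\ge t\}.
$$

A field $W=(W_s)$ takes values in a standard Borel space $\mathcal W$ with a probability measure $\lambda$. Densities are taken with respect to products of $\lambda$. A law *has local densities* if all its finite dimensional marginals have densities.

Let $k_1,\dots,k_d:\mathcal W^2\to(0,\infty)$ be measurable. For a finite set $\Lambda$ of sites, put

$$
h_\Lambda(w)=\prod k_j(w_s,w_{s+e_j}),\qquad Z_\Lambda(w)=\int h_\Lambda(w)\,\lambda^\Lambda(dw_\Lambda),
$$

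where the product is over the edges with at least one end in $\Lambda$. Single site potentials are absorbed in $\lambda$.

### 2.2 Markov fields

**Definition 2.1 (admissible field).** A stationary field $W$ is *admissible* if there are $\lambda,k_1,\dots,k_d$ with the following properties.

**(M)** *Markov property.* For every finite $\Lambda$, $Z_\Lambda(W)<\infty$ almost surely, and the conditional density of $W_\Lambda$ given all other sites is $h_\Lambda/Z_\Lambda$.

**(E)** *Finite mean energy.* For each $j$, $|\log k_j(x,y)|\le a(x)+a(y)$, where $a$ is integrable under both $\lambda$ and the law of $W_0$.

**(S)** *Symmetry.* $k_1(x,y)=k_1(y,x)$.

**(C)** *Completeness.* If $\int u(x)k_1(x,y)\lambda(dx)$ converges absolutely and vanishes for almost every $y$, then $u=0$ almost everywhere.

Conditions (S) and (C) hold in the following cases.

1. The space $\mathcal W$ is finite and $k_1$ is a symmetric nonsingular matrix. This includes the Ising and Potts models at every nonzero coupling.

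2. The space is $\mathbb R^r$, $\lambda$ has a positive Lebesgue density, and $k_j(x,y)=\exp(x'B_jy)$ with $B_1$ symmetric and nonsingular. Here (C) is uniqueness of Laplace transforms. Normal $\lambda$ gives conditional autoregressions (Besag, 1974; Mardia, 1988).

3. With the same space and $\lambda$, the interaction is of Student type, $k_1(x,y)=(1+|x-y|^2)^{-\alpha}$ with $\alpha>0$. This kernel is a normal scale mixture, so its Fourier transform is smooth and positive away from zero. In (C), the transform of the tempered measure $u\lambda$ is therefore supported at zero, and $u\lambda$ has a polynomial density. Convolution with the kernel multiplies its leading term by a positive constant, so the polynomial vanishes.

By (M), an admissible field has strictly positive local densities. Hence each $Z_\Lambda$ is finite almost everywhere. Let $\gamma_s$ be the kernel that redraws $w_s$ from $h_{\{s\}}/Z_{\{s\}}$, or from $\lambda$ where $Z_{\{s\}}=\infty$. A law is *Gibbs at $s$* if $\gamma_s$ gives its conditional distribution at $s$ given all other sites. Equivalently, its marginal on $s+[-n,n]^d$ is invariant under $\gamma_s$ for every $n\ge1$.

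## 3 Markov properties of the layers

Throughout this section $W$ is admissible, with law $P$. We begin by showing that completeness allows a law to be continued from a half-space.

**Lemma 3.1.** *Suppose that two laws have local densities, are Gibbs at every site of $L_{t+1}$, and agree on $H_{t+1}$. Then they agree on $H_t$.*

*Proof.* It suffices to add the sites of $L_t$ one at a time. Suppose that the laws agree on a set $U\supseteq H_{t+1}$. Let $s\in L_t\setminus U$ and $b=s+e_1$. All neighbors of $b$ other than $s$ lie in $U$. Take any finite $B\subset U\setminus\{b\}$ containing them.

Let $f(x,w)$ and $\tilde f(x,w)$ be the two densities on $\{s\}\cup B$. The first law has density

$$
\frac{f(x,w)}{Z_{\{b\}}(x,w)}\,k_1(x,y)\,g(y,w)
$$

on $\{s\}\cup B\cup\{b\}$, where $g>0$ collects the other edges at $b$. The same expression with $\tilde f$ holds for the second law. Their integrals over $x$ are finite and equal for almost every $(w,y)$. For almost every $w$, condition (C) therefore applies to $u=(f-\tilde f)(\cdot,w)/Z_{\{b\}}(\cdot,w)$. Thus $f=\tilde f$, and the laws agree on $U\cup\{s\}$. □

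We will compare $P$ with a law that has the desired Markov property by construction.

**Definition 3.1 (doubled law).** Draw $W_{L_0}$ from $P$. Given this layer, draw two independent copies of $W_{H_1}$ from their conditional law under $P$. Place one on $H_1$ and the mirror image of the other on $\{s:s_1\le-1\}$. The resulting law $P^*$ is the *doubled law*.

**Proposition 3.1.** *The doubled law has local densities and is Gibbs at every site.*

*Proof.* By (M), finite sets on either side of $L_0$ have conditional densities given that layer. This gives local densities.

If $s\in H_1$, all its neighbors lie in $H_0$, where $P^*$ agrees with $P$. Conditional independence of the two sides shows that $P^*$ is Gibbs at $s$. By (S), the same holds at the mirror image of $s$. Only $L_0$ remains, and by stationarity along that layer it suffices to treat the origin.

Fix $n\ge1$ and let $V=[-n,n]^d\cap\mathbb Z^d$. We show that $P^*_V\gamma_0=P^*_V$.

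*Step 1: a folded law.* Let $\ell$ be a large multiple of $2n$, let $m=\ell/n$, and put $\Lambda=\{0,\dots,\ell\}^d$. Write $c_t$ for a configuration on $\Lambda\cap L_t$, and $p_i$ for the density of $(c_0,\dots,c_i)$ under $P$. Let $p_n^{(i)}$ equal $p_n$ for even $i$, and $p_n$ with its arguments reversed for odd $i$. Define

$$
\rho(c_0,\dots,c_\ell)=
\frac{\prod_{i=0}^{m-1}p_n^{(i)}(c_{in},\dots,c_{(i+1)n})}{\prod_{i=1}^{m-1}p_0(c_{in})}.
$$

By stationarity, both end marginals of $p_n$ are $p_0$. So $\rho$ is the density of a law $R$ under which the slabs have densities $p_n^{(i)}$, and adjacent slabs are independent given their common face. Every site has the same marginal under $R$ as under $P$. By (S), every edge inside $\Lambda$ has the same mean value of $\log k_j$ under the two laws.

*Step 2: the folded law is close to $P$.* Write $\operatorname{Ent}(p)=\int p\log p$. By (E), $\log h_\Lambda(W)$ is integrable. Jensen's inequality and (E) bound $\log Z_\Lambda(W)$ below by an integrable variable. Conditional relative entropy is nonnegative, so $\log Z_\Lambda(W)$ is integrable. By convexity,

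$$
0\le\operatorname{Ent}(p_\ell)\le E\log h_\Lambda(W)-E\log Z_\Lambda(W)<\infty. \tag{2}
$$

Apply the chain rule to successive slabs under $P$. Conditioning on the last face, rather than on all earlier layers, can only reduce each conditional relative entropy. Hence

$$
\operatorname{Ent}(\rho)=\operatorname{Ent}(p_0)+m\{\operatorname{Ent}(p_n)-\operatorname{Ent}(p_0)\}\le\operatorname{Ent}(p_\ell). \tag{3}
$$

Since $p_\ell(w)=E\{h_\Lambda(w,W_{\Lambda^c})/Z_\Lambda(W)\}$, Jensen's inequality also gives

$$
\log p_\ell(w)\ge E\log h_\Lambda(w,W_{\Lambda^c})-E\log Z_\Lambda(W). \tag{4}
$$

Now use (2)–(4) in $D(R\|P_\Lambda)=\operatorname{Ent}(\rho)-\int\rho\log p_\ell$. The normalizing constants cancel, and so do the edges inside $\Lambda$. Each edge leaving $\Lambda$ contributes at most $4Ea(W_0)$. Therefore

$$
D(R\|P_\Lambda)=O(\ell^{d-1}). \tag{5}
$$

*Step 3: the folded law is nearly Gibbs at a fold.* Let $S$ consist of the sites of $\Lambda\cap(2n\mathbb Z)^d$ whose coordinates all lie in $[\sqrt\ell,\ell-\sqrt\ell]$. There are at least a constant multiple of $\ell^d$ such sites. For $s\in S$, the cube $s+V$ lies in $\Lambda$ and contains no other point of $S$. By (M) and Lemma A.1,

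$$
\sum_{s\in S}D(R_{s+V}\,\|\,R_{s+V}\gamma_s)\le D(R\|P_\Lambda).
$$

Using (5) and Pinsker's inequality, we can choose $s=s(\ell)\in S$ such that

$$
\|R_{s+V}-R_{s+V}\gamma_s\|_1\longrightarrow0\qquad(\ell\to\infty). \tag{6}
$$

*Step 4: passage to the limit.* Translate $s$ to the origin and put $A=(\Lambda-s)\cap L_0$. Let $g$ and $g_A$ be the conditional densities under $P$ of $W_{V\cap H_1}$, given $W_{L_0}$ and $W_A$ respectively.

The slab after $s$ has its original orientation, and the slab before it is reversed. So the translate of $R_{s+V}$ is obtained by drawing $W_{L_0}$ from $P$, and then drawing the two sides of $V$ independently from $g_A$, one of them reflected. The same construction with $g$ gives $P^*_V$. The distance between the two laws is at most $2E\int|g_A-g|$.

Along a subsequence the sets $A$ increase to $L_0$. The bound then tends to zero, by martingale convergence in $L^1(P\otimes\lambda^{V\cap H_1})$. Since $\gamma_0$ contracts total variation, (6) gives $P^*_V\gamma_0=P^*_V$. □

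We can now prove the main result of this section. Write $C_t=(W_{(t,u)}:u\in\mathbb Z^{d-1})$ for the configuration on $L_t$.

**Theorem 3.1.** *The layers $(C_t)$ of an admissible field form a stationary reversible Markov chain. Its transition operator, $Tf(C_0)=E\{f(C_1)\mid C_0\}$, is injective on $L^2$.*

*Proof.* The laws $P$ and $P^*$ agree on $H_0$ and are Gibbs everywhere. Repeated use of Lemma 3.1 gives $P=P^*$. Thus the two sides of $L_0$ are conditionally independent, and by stationarity this holds at every layer. Moreover, $(C_0,C_1)$ has the law of $(C_0,C_{-1})$, and hence of $(C_1,C_0)$. The chain is therefore reversible.

Suppose that $Tf=0$ and $f\neq0$. The Markov property and reversibility give $E\{f(C_0)\mid W_{H_1}\}=0$. Hence the measures $f^+(C_0)\,dP$ and $f^-(C_0)\,dP$ have the same positive mass and agree on $H_1$. After normalization, they have local densities and are Gibbs on $L_1$. By Lemma 3.1 they agree on $L_0$. This gives $f^+=f^-$, a contradiction. □

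## 4 Identification from one observation per site

In this section the field is hidden. Given $W$, the observations $Y_s$ are independent with distributions $Q_s=q(\cdot\mid W_s)$. Here $q$ is an arbitrary probability kernel into a standard Borel space. For a contingency table, $Q_s$ is the vector of cell probabilities at site $s$.

### 4.1 The main theorem

We first treat a reversible chain. No transition density is needed at this stage.

**Proposition 4.1.** *Let $(C_t)$ be a stationary reversible Markov chain whose transition operator is injective on $L^2$. Given the chain, let the $O_t$ be independent, each drawn from a fixed kernel evaluated at $C_t$. For bounded measurable $\varphi$, put $\bar\varphi(C_t)=E\{\varphi(O_t)\mid C_t\}$. Then every moment*

$$
E\prod_{i=0}^m\bar\varphi_i(C_{t_i}),\qquad t_0\le\dots\le t_m,
$$

*is determined by the law of $(O_t)$, through a formula that does not depend on the chain or the kernel.*

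*Proof.* Let $M_i$ denote multiplication by $\bar\varphi_i$, and put $h_i=t_i-t_{i-1}$. The moment equals

$$
F(h_1,\dots,h_m)=\langle1,M_0T^{h_1}M_1\cdots T^{h_m}M_m1\rangle.
$$

If all the gaps are positive, this is the observable quantity $E\prod_i\varphi_i(O_{t_i})$.

The operator $T$ is an injective self-adjoint contraction. By the spectral theorem, $(I-T^2)^n\to0$ strongly. Expanding the power gives

$$
F(\dots,0,\dots)=\lim_{n\to\infty}\sum_{j=1}^n(-1)^{j-1}\binom njF(\dots,2j,\dots).
$$

The result follows by induction on the number of zero gaps. □

**Theorem 4.1.** *Let $W$ and $\tilde W$ be admissible fields on $\mathbb Z^d$, with possibly different state spaces and interactions. Let $q$ and $\tilde q$ be arbitrary kernels into the same observation space. If the observed fields $Y$ and $\tilde Y$ have the same law, then so do $(Q_s)$ and $(\tilde Q_s)$.*

*If, in addition, distinct states have distinct response distributions in each model, then there is a measurable bijection $\tau$, defined up to null sets, such that $(\tau(W_s))$ has the law of $\tilde W$.*

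*Proof.* By Theorem 3.1, Proposition 4.1 applies to the layers, with $O_t$ the observations on $L_t$. Take $\varphi_i$ to be the indicator of $Y_{s_i}\in A_i$. Then $E\prod_iQ_{s_i}(A_i)$ is the same in both models for all sites $s_i$, repetitions included, and all measurable sets $A_i$. The variables $Q_s(A)$ are bounded, so their joint moments determine their joint law.

For the last assertion, the maps $w\mapsto q(\cdot\mid w)$ and $w\mapsto\tilde q(\cdot\mid w)$ are Borel injections between standard Borel spaces. They therefore have Borel images and Borel inverses. Let $\tau$ be the first map followed by the inverse of the second. □

Formula (1) is the case of two factors at one site.

### 4.2 The roles of symmetry and completeness

The next two examples have $d=1$ and responses in $\{-1,1\}$. Taking independent lines extends them to every dimension.

**Example 4.1 (no symmetry).** Let $\lambda$ be uniform on $[0,\pi]$, and let $\mathcal R=\{n\ge1:n\not\equiv2\pmod 4\}$. Choose a permutation $\sigma$ of the positive integers that maps $\mathcal R$ onto the positive multiples of 4. Put

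$$
k_1(x,y)=1+\sum_{n\ge1}4^{-n-\sigma(n)}\cos(nx)\cos(\sigma(n)y).
$$

This is a positive analytic transition density with stationary law $\lambda$. The stationary chain satisfies (M) and (E). It satisfies (C), in either argument, by uniqueness of cosine series. Let $E(Y_t\mid W_t)=\theta\cos W_t$ with $0<\theta<1$, so that distinct states have distinct response distributions.

For distinct times, $E\prod_i\cos W_{t_i}$ is computed by starting from the signed density $\cos x$ and applying transitions and further multiplications by $\cos x$. At least one transition precedes each such multiplication. A transition sends frequencies in $\mathcal R$ to positive multiples of 4, and a multiplication then sends these to positive odd numbers. All frequencies thus stay in $\mathcal R$, and the final integral is zero.

Hence the $Y_t$ are independent fair signs for every $\theta$, although the law of $Q_0$ depends on $\theta$.

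**Example 4.2 (no completeness).** Suppose that the transition operator of a stationary chain annihilates a nonzero function $u$ with $|u|\le1$. One instance is $k_1(x,y)=1+\frac12\cos2x\cos2y$ with $u(x)=\cos x$, which satisfies (M), (E) and (S). Let $E(Y_t\mid W_t)=\theta u(W_t)$. Conditioning on the chain before the last observation shows that every product moment at distinct times vanishes. Again the law of $Y$ does not depend on $\theta$.

## 5 Super graphical models

We now return to contingency tables. Number the cells $0,\dots,J$. For log odds $\eta\in\mathbb R^J$, with the convention $\eta_0=0$, the cell probabilities are

$$
\pi_j(\eta)=e^{\eta_j}\Big/\sum_{l=0}^Je^{\eta_l}.
$$

The log-linear interaction terms are an invertible linear function of $\eta$. An independence graph states that certain of these terms vanish.

### 5.1 Effects with an unspecified distribution

The response model of Johnson and Hoeting (2003) can be written as

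$$
\eta_s=\Theta z(X_s)+\epsilon_s. \tag{7}
$$

Here $z$ lists the covariate terms, and the intercepts are included in $\epsilon_s$. We assume that the covariate field $X$ is independent of the effects, and that its finite dimensional laws are equivalent to products of a probability measure $\nu$. The constant function and the components of $z$ are linearly independent modulo $\nu$-null sets. There need not be any covariates. Given covariates and effects, one individual is drawn independently at each site from $\pi(\eta_s)$.

**Corollary 5.1.** *Among all models (7) in which $\epsilon_s=\psi(W_s)$, for an admissible field $W$ and a measurable function $\psi$, the law of $(X,Y)$ determines $\Theta$ and the law of the entire field $(\epsilon_s)$.*

*Proof.* The law of $(X,Y)$ determines the conditional probabilities of $Y_\Lambda$ given $X_\Lambda=x$, for $\nu^\Lambda$-almost every $x$. It therefore determines the law that would result from independent covariates with distribution $\nu$. Apply Theorem 4.1 to that model, with

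$$
q(dx,j\mid w)=\nu(dx)\,\pi_j\{\Theta z(x)+\psi(w)\}.
$$

By linear independence, this measure determines the pair $(\Theta,\psi(w))$. □

In particular, it is determined which interaction terms vanish almost surely. The within-site graph is thus identified whether or not it is preservative. So is every conditional independence among the effects at different sites.

### 5.2 Normal effects with an independent site component

Applications often add an independent effect at each site to the spatial effect (Besag et al., 1991). Theorem 4.1 then identifies the site probabilities averaged over the independent effect. For normal effects, the following lemma removes this average.

**Lemma 5.1.** *Let $N$ and $\tilde N$ be normal vectors in $\mathbb R^J$, possibly singular. Suppose that $0,v_1,\dots,v_J$ are distinct and that*

$$
E\pi(tv+N)=E\pi(t\tilde v+\tilde N)\qquad\text{for all }t>0.
$$

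*Then $v=\tilde v$, and $N$ and $\tilde N$ have the same law.*

*Proof.* A change of reference cell is an invertible linear map of the log odds. We may therefore assume that $0>v_1>\dots>v_J$. The mean probability of cell 0 then tends to one, which forces $\tilde v_j<0$ for every $j\ge1$.

Let $a_j=Ee^{N_j}$ and $\Omega=\operatorname{Cov}(N)$. Exponential tilting of the normal law gives

$$
E\pi_j(tv+N)=a_je^{tv_j}\,E\frac1{1+S_{j,J}},\qquad
S_{j,k}=\sum_{l=1}^k e^{tv_l+N_l+\Omega_{jl}}.
$$

The last expectation tends to one. Hence $\tilde v_j=v_j$ and $\tilde a_j=a_j$, and that expectation is the same in both models.

Suppose that the first $k-1$ columns of $\Omega$ and $\tilde\Omega$ agree. Then $EN_l=\log a_l-\Omega_{ll}/2$ agrees for $l<k$, so $S_{j,k-1}$ has the same law in both models. By dominated convergence,

$$
e^{-tv_k}E\left(\frac1{1+S_{j,k-1}}-\frac1{1+S_{j,J}}\right)\longrightarrow a_ke^{\Omega_{jk}}.
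$$

Thus column $k$ agrees as well. Induction identifies $\Omega$, and then the means. □

Consider the models

$$
\eta_s=GW_s+N_s. \tag{8}
$$

Here $W$ is a centered admissible normal field in $\mathbb R^r$ of the form given in case 2 of Section 2.2, and $G$ has full column rank. The $N_s$ are independent and identically distributed normal vectors, independent of $W$. Their mean and covariance are arbitrary, and $r$ is unknown.

**Theorem 5.1.** *Suppose that the rows of $G$ are nonzero and distinct. Among all models (8), one individual per site identifies the law of the field $(GW_s)$ and the law of $N_0$.*

*Proof.* The response kernel is $f(x)=E\pi(Gx+N_0)$. It is injective, because its last $J$ components are the gradient of a strictly convex function evaluated at $Gx$. The same holds in any competing model. If the two models give the same observed law, Theorem 4.1 supplies a bijection $\tau$ taking $W$ to $\tilde W$ in law, with $f=\tilde f\circ\tau$ almost everywhere.

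The map $\tau$ takes $\lambda$ to a measure equivalent to $\tilde\lambda$. Compute the conditional density of $(W_0,W_{e_1})$ given all other sites in both models. For a typical value of the other sites, we obtain

$$
\tau(x)'\tilde B_1\tau(y)=x'B_1y+\alpha(x)+\beta(y)
$$

almost everywhere, for some functions $\alpha$ and $\beta$. Taking differences at typical points $x_0,y_0$ gives

$$
\{\tau(x)-\tau(x_0)\}'\tilde B_1\{\tau(y)-\tau(y_0)\}=(x-x_0)'B_1(y-y_0).
$$

Since $\tau(W_0)$ has a Lebesgue density, we can choose typical values of $y$ for which the vectors $\tau(y)-\tau(y_0)$ form a basis. The matrix $\tilde B_1$ is nonsingular, so $\tau$ is affine almost everywhere. It is linear because both fields are centered.

By continuity, $f(x)=\tilde f(\tau x)$ for every $x$. For a dense set of $x$, the entries of $Gx$ are nonzero and distinct. Lemma 5.1, applied along these rays, shows that $G=\tilde G\tau$ and that $N_0$ and $\tilde N_0$ have the same law. □

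The row condition says that the log odds of any two cells has a spatial component. A single spatial factor can satisfy it, and it then identifies all $J(J+1)/2$ covariances of the independent effect.

The condition cannot be omitted. Let $J=4$ and $G=(1,1,1,1)'$, and let $U,V$ be independent standard normal variables. By symmetry, $N_0=(U,U,V,V)'$ and $N_0=(U,V,U,V)'$ give the same response kernel.

## 6 Normal effects without a Markov property

For a binary response with normal effects, we can dispense with the lattice Markov model. This is the setting of model-based geostatistics (Diggle et al., 1998). Let $\eta$ be a stationary normal field on $\mathbb Z^d$ with mean $\mu$, variance $v$ and covariance function $r$. Given $\eta$, let the $Y_s$ be independent Bernoulli variables with means $p(\eta_s)$, where $p(x)=1/(1+e^{-x})$.

Put $g_v(x)=Ep(x+\sqrt v\,\xi)$, with $\xi$ standard normal, and define

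$$
m=g_v(\mu),\qquad c_1=g_v'(\mu)>0,\qquad c_2=g_v''(\mu).
$$

We first show that $m$ and $c_2/c_1^2$ determine $(\mu,v)$ when $m\ne1/2$. Preservation of concavity by a parabolic equation, as used here, is familiar from Ellis and Newman (1978).

**Lemma 6.1.** *For fixed $m\ne1/2$, the ratio $c_2/c_1^2$ is strictly monotone in $v$.*

*Proof.* Put $f=g_v'$ and $u=-f'/f$, with primes denoting derivatives in $x$. The heat equation gives

$$
\partial_v\log f=\tfrac12(u^2-u'),\qquad \partial_vu=\tfrac12u''-uu'.
$$

Along the curve $g_v(\mu)=m$ we have $d\mu/dv=u/2$. Substitution yields

$$
\frac d{dv}\frac{c_2}{c_1^2}=-\frac d{dv}\frac uf=-\frac{u''(\mu)}{2f(\mu)}. \tag{9}
$$

The function $w=u''$ is odd in $x$ and solves

$$
\partial_vw=\tfrac12w''-uw'-3u'w.
$$

Since $|p^{(j+1)}|\le K_jp'$ for constants $K_j$, the function $u$ and each of its derivatives are bounded. At $v=0$ we have $u=\tanh(x/2)$, so $w<0$ for $x>0$. The strong maximum principle on the half-line, with boundary value zero, gives $w<0$ there for every $v$. Along the curve, $\mu$ has the sign of $m-1/2$. Hence (9) is nonzero and has constant sign. □

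**Theorem 6.1.** *Suppose that $\mu\ne0$, that $r(h)\to0$ as $|h|\to\infty$, and that $r(h)\ne0$ for infinitely many $h$. Any stationary normal field that gives the same distributions of $Y$ on all triples of sites has the same law as $\eta$.*

*Proof.* Mark the competing model with tildes. We use the identity of Price (1958): the derivative of $EF(\eta)$ with respect to an off-diagonal covariance $r_{ij}$ is $E\,\partial_i\partial_jF(\eta)$.

For $h\neq0$, this shows that $\operatorname{Cov}(Y_0,Y_h)$ is a strictly increasing continuous function of $r(h)$, equal to $c_1^2r(h)+O(r(h)^2)$. Consequently $\tilde r$ has the same zeros as $r$ and tends to zero, and

$$
\tilde c_1^2\,\tilde r(h)=\{1+o(1)\}\,c_1^2\,r(h). \tag{10}
$$

The same identity gives

$$
\chi(h):=E[p'(\eta_0)\{p(\eta_h)-m\}]=c_1c_2\,r(h)+O(r(h)^2). \tag{11}
$$

For fixed $h\neq0$ and $|t|\to\infty$, it also gives

$$
E(Y_0-m)(Y_h-m)(Y_t-m)=c_1\chi(h)\{r(t)+r(t-h)\}+O\{r(t)^2+r(t-h)^2\}. \tag{12}
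$$

Call a lag $h\ne0$ with $r(h)\ne0$ *good* if, for some $\delta>0$, there are arbitrarily distant $t$ with

$$
|r(t)+r(t-h)|>\delta\{|r(t)|+|r(t-h)|\}.
$$

Otherwise call it *bad*. For a bad lag, $r(t-h)=-\{1+o(1)\}r(t)$ as $|t|\to\infty$.

There are infinitely many good lags. If not, every sufficiently distant lag in the support of $r$ is bad. Fix a bad lag $h_1$ and take a very distant bad lag $h_2$. Then $r(h_2-h_1)\ne0$, so $h_2-h_1$ is bad too. Applying the relations for $h_1$ and $h_2-h_1$ in succession gives $r(t-h_2)=\{1+o(1)\}r(t)$. This contradicts the relation for $h_2$, since the support of $r$ is infinite.

For a good lag, compare (12) in the two models along the corresponding values of $t$. By (10),

$$
\chi(h)/c_1=\tilde\chi(h)/\tilde c_1.
$$

Now let $h$ tend to infinity through good lags. Equations (10) and (11) give $c_2/c_1^2=\tilde c_2/\tilde c_1^2$. Since $m=\tilde m\ne1/2$, Lemma 6.1 gives $v=\tilde v$ and $\mu=\tilde\mu$. Strict monotonicity of the pair covariance then gives $r=\tilde r$. □

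The theorem extends to several binary responses that are independent given jointly stationary normal effects, provided that each effect satisfies its hypotheses. Once the means and variances are known, each cross-covariance follows from the same monotonicity. When the spectral density matrix exists and is invertible, the interaction graph of Dahlhaus (2000) for the effects is therefore identified.

## 7 Conclusions

We have shown that, for admissible lattice fields, one individual per site identifies the joint distribution of the site probabilities. The within-site graph and the spatial structure are then identified without a parametric distribution for the effects. If the hidden field is ergodic, so is the observed field, and a single infinite realization determines these quantities almost surely.

Our results concern identification, and we have not proved rates of estimation. The coefficients in (1) grow exponentially, so rates will require further assumptions on the spectrum of the transition operator near zero.

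Theorem 6.1 leaves open the cases of zero mean and of finite range dependence. For tables with more than two cells, it also remains to find conditions under which a general stationary normal field is identified.

## A Appendix: Relative entropy

The relative entropy $D(R\|P)=\int\log(dR/dP)\,dR$ is nonnegative and convex. By the chain rule, it equals the relative entropy of a marginal plus the mean relative entropy of the corresponding conditional laws. Pinsker's inequality states that $\|R-P\|_1^2\le2D(R\|P)$. Section 3 also uses the following standard consequence of these facts.

**Lemma A.1.** *Let $R$ and $P$ be laws on $\mathcal W^\Lambda$, with $\Lambda$ finite, and let $S\subset\Lambda$. For $s\in S$, let $V_s\subset\Lambda$ contain $s$ and its neighbors, and no other point of $S$. Suppose that under $P$, given the coordinates outside $S$, those in $S$ are independent with laws $\gamma_s$. Then*

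$$
\sum_{s\in S}D(R_{V_s}\|R_{V_s}\gamma_s)\le D(R\|P).
$$

*Proof.* Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Together with the chain rule, this gives

$$
D(R\|P)\ge\sum_{s\in S}E_R\,D\{R(dw_s\mid w_{\Lambda\setminus S})\,\|\,\gamma_s\}.
$$

The law $\gamma_s$ depends only on the coordinates in $V_s\setminus\{s\}$, which is a subset of $\Lambda\setminus S$. By convexity, each term can only decrease when we condition on these coordinates alone. The resulting term is $D(R_{V_s}\|R_{V_s}\gamma_s)$. □
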